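# Incremental universality without matching moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Wigner matrices with identically distributed entries, each further matching moment of the entries gains one power of $1/n$ in the agreement of the connected correlators of traces. We ask how much more can be gained when the entries are independent and symmetric, but not identically distributed.

For every $d$ and all large $n$ we construct a matrix whose correlators of degree at most $2d$ are exactly those of the GOE. About half of its entries have the wrong variance and the wrong fourth cumulant, by small amounts which depend on $d$ but not on $n$.

We also prove two lower bounds. Close to a Wigner ensemble with nonzero fourth cumulant, finitely many correlators force any given moment to match in mean square over the entries. A variant of this bound characterizes the Gaussian law. If the first mismatch with the GOE has order $2j\ge4$ and equal row sums, the ensemble can gain the steps from $j$ to $2j$, and no more.

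## 1 Introduction

The semicircle law retains only the variance of the entries of a Wigner matrix. Its corrections retain more. The fourth cumulant appears in the two-point correlator [2, 3], in the $1/n$ correction to the density [4], and in the mean positions of the eigenvalues [5]. For a class of complex Wigner matrices, all the moments can be recovered from the limits of the higher correlators [6].

Cicuta and Pernici [1] arranged facts of this kind into a hierarchy. If two entry laws first differ in the moment of order $2j$, their connected correlators first differ at an order in $1/n$ fixed by $j$. They call this incremental universality, and they observe that the Gaussian law is not distinguished in it.

These results concern identically distributed entries. Universality is also studied for matrices in which each entry has its own law [7], and there the leading fluctuations of the traces depend on those laws only through certain sums [8]. Mismatches at different entries can therefore cancel. The correlators are nonlinear in the moments, however, and it is not clear how long the cancellation can continue.

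This note shows that the answer depends on the ensemble being imitated. For the Gaussian orthogonal ensemble (GOE), the cancellation can be continued to any prescribed order. Near an ensemble with nonzero fourth cumulant, a mismatch of fixed size on a positive fraction of the entries is always detected at a finite order. Sections 2 and 3 state the results, the Conclusions compare them with earlier work, and the proofs are in the Supporting information.

## 2 Any number of steps, with no matching moment

An *ensemble* is a sequence of real symmetric $n\times n$ random matrices $A$ whose entries on and above the diagonal are independent and have symmetric laws. We view an off-diagonal position $e=ab$ as an edge of the complete graph. For each $j$, the moments $v_{2j}(e)=\langle A_e^{2j}\rangle$ are assumed bounded uniformly in $e$ and $n$. The diagonal entries are either all zero, as in [1], or all $N(0,2)$. Ensembles which are compared have the same diagonal.

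Let $\mu$ be a symmetric law with variance one and finite moments $v_{2j}$. We write $W_\mu$ for the ensemble whose off-diagonal entries all have law $\mu$. The GOE has Gaussian $\mu$ and $N(0,2)$ diagonal.

Put $B=A/\sqrt n$. The connected correlator $\langle \operatorname{tr}B^{p_1}\cdots\operatorname{tr}B^{p_r}\rangle_c$ is the joint cumulant of the traces, and its *degree* is $p_1+\dots+p_r$. The symbol $\Delta$ denotes the difference between two ensembles. We call them *$d$-isospectral* if all their correlators of degree at most $2d$ are equal.

In this notation, [1] finds that a first mismatch of order $2j\geq 4$ between identically distributed entries gives

$$\Delta\langle \operatorname{tr}B^{p_1}\cdots\operatorname{tr}B^{p_r}\rangle_c=O(n^{2-j}),\tag{2.1}$$

and that this order is attained.

**Theorem 1.** For every $d\ge2$ there are $C_d$ and $0<\sigma_0\le 1/(2C_d)$ with the following property. For any $\sigma=\sigma(n)\in(0,\sigma_0]$ there is an ensemble $A$ with $N(0,2)$ diagonal, defined for all large $n$, such that:

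(a) Each off-diagonal entry has a density whose ratio to the standard Gaussian density lies in $[1-C_d\sigma,\,1+C_d\sigma]$.

(b) A fraction $\frac12-o(1)$ of the off-diagonal entries satisfy
$$|v_2(e)-1|=(1+o(1))\sigma,\qquad v_4(e)-3v_2(e)^2=-(2+o(1))\sigma^2 .$$

(c) $A$ is $d$-isospectral to the GOE.

(d) For all fixed $p_1,\dots,p_r$, the difference from the GOE satisfies
$$\Delta\langle \operatorname{tr}B^{p_1}\cdots\operatorname{tr}B^{p_r}\rangle_c=O(n^{-(d-1)/3}).$$

Taking $d=3j$ and $\sigma=\sigma_0$ gives (2.1) for any prescribed $j$, although even the variances do not match.

The idea is visible in degree four. Put $\delta_e=v_2(e)-1$. Agreement with the GOE forces

$$\sum_e\delta_e=0,\qquad \sum_a\Big(\sum_b\delta_{ab}\Big)^2=\sum_e\delta_e^2 .\tag{2.2}$$

We place mismatches of random sign, with zero row sums, on a large bipartite block. This feeds only the right side of the second equation. A block with about $n^{2/3}$ rows and large row sums feeds the left side. The work consists in showing that the small block can also cancel every other correlator of the large one, up to degree $2d$.

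## 3 Lower bounds

The construction has no analogue close to a non-Gaussian ensemble with nonzero fourth cumulant, and a weaker obstruction holds for every non-Gaussian law. The next theorem allows either choice of diagonal.

**Theorem 2.** Let $j\ge1$ and $\varepsilon>0$. Assume one of the following.

(a) $v_4\ne3$, and the moments of order $2,4,6$ of every off-diagonal entry of $A$ are within $\eta_\mu$ of those of $\mu$. Here $\eta_\mu>0$ is a constant depending only on $\mu$.

(b) $\mu$ is not Gaussian, and for some $\alpha>0$ one has $\max_e|v_{2i}(e)-v_{2i}|=O(n^{-\alpha})$ for each $i$.

Then there is $d$, depending only on $\mu,j,\varepsilon$ and, in case (b), $\alpha$, such that if $A$ is $d$-isospectral to $W_\mu$, then

$$\sum_e\big(v_{2j}(e)-v_{2j}\big)^2=O(n^{7/4+\varepsilon}).\tag{3.1}$$

A mismatch of fixed size on a positive fraction of the entries would make this sum of order $n^2$. Theorem 1 with $\sigma=n^{-1/10}$ and Theorem 2(b) give a characterization, because $2-\frac15>\frac74$.

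**Corollary.** Let the diagonal be $N(0,2)$. The law $\mu$ is Gaussian if and only if, for every $d$, some ensemble $d$-isospectral to $W_\mu$ has both of these properties:

- $\max_e|v_{2i}(e)-v_{2i}|=O(n^{-1/10})$ for each $i$;
- $|v_2(e)-1|\ge\frac12n^{-1/10}$ on a positive fraction of the entries.

The unequal row sums in Theorem 1 are needed, as (2.2) shows. When the first mismatch is in a higher moment and has equal row sums, the possible gain can be found exactly.

**Theorem 3.** Let $j\ge2$. Consider ensembles with $N(0,2)$ diagonal whose off-diagonal entries have the Gaussian moments up to order $2j-2$, and for which $\omega_e=v_{2j}(e)-(2j-1)!!$ has the same sum on every row. Let $\Delta$ denote the difference from the GOE.

(a) For $n\ge4$, some connected correlator of degree at most $4j$ satisfies
$$|\Delta\langle \operatorname{tr}B^{p_1}\cdots\operatorname{tr}B^{p_r}\rangle_c|\ge c\,n^{-2j}\sum_e\omega_e^2,$$
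with $c>0$ independent of $n$.

(b) For $n\equiv1\pmod 4$ there is such an ensemble in which $|\omega_e|$ is a nonzero constant and every fixed connected correlator has $\Delta=O(n^{2-2j})$.

Thus, for a mismatch of fixed size in this class, $j$ can be replaced by $2j$ in (2.1), and by nothing larger.

## 4 Conclusions

We set the new statements beside what was known.

- For identically distributed entries, the correlators reveal the moments one after another [1–6]. Theorem 1 shows that without this assumption, agreement with the GOE to any prescribed order does not even force the variances to match.

- Matrices with independent entries and a common spectrum were known in other forms. The tridiagonal model [9, 10] has exactly the GOE eigenvalue law, but almost all its entries vanish. Bisi, Cunden, Hartarsky and Wagner [11] classify the Young-diagram shapes which give the same limiting spectral distribution. In Theorem 1 all variances are close to one, and the agreement is exact at finite $n$ for all correlators up to the chosen degree.

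- The Gaussian law is not distinguished in comparisons between identically distributed ensembles [1]. By the Corollary, it becomes distinguished once the imitating ensemble may have entries with different laws.

- With equal row sums, Theorem 3 gives the exact limit of the improvement.

Three restrictions remain. The size $\sigma_0$ in Theorem 1 depends on $d$. We do not know whether arbitrarily many steps can be obtained with all variances exactly one and a fixed fourth-moment mismatch on a positive fraction of the entries. Theorem 2 assumes that the entries are already close to $\mu$.

## 5 Supporting information: introduction and index

A) Formal matrices and walks

B) A large block with small correlators

C) A small block with prescribed correlators, and proof of Theorem 1

D) Proof of Theorem 2

E) Proof of Theorem 3

The walk expansion is the standard one, used as in [1, 6]. Lemma 2 extends the counting in Appendices A and B of [1] to unequal laws. The induction in Lemma 4 is modelled on ear decompositions of connected matroids [12]. The tree recursion (C.1) is the quadratic vector equation [13], read as a formal series.

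## Appendix A: Formal matrices and walks

### A.1 Subtracting the GOE

A *formal matrix* $X$ is a symmetric matrix with zero diagonal whose entries are indeterminates. It comes with a linear functional $\langle\cdot\rangle$ which makes distinct entries independent, kills odd powers, and gives $\langle X_e^{2i}\rangle=u_i(e)$. The $u_i(e)$ are arbitrary real numbers, so a variance may be negative. An entry with all $u_i(e)=0$ is treated as zero.

Cumulants are defined from moments in the usual way and obey the usual algebraic rules. In particular, connected correlators add under direct sums. We write $c_i(e)$ for the $i$-th cumulant of $X_e^2$.

Let $G$ be a GOE matrix independent of $X$. Every ensemble with $N(0,2)$ diagonal has the moments of $G+X$ for a unique formal $X$: subtract one from the variance of each off-diagonal entry and keep its higher cumulants. Put $t_p=n^{-p/2}\operatorname{tr}X^p$ for $p\ge1$.

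**Lemma 1.** The difference between $G+X$ and $G$ is

$$\Delta\langle \operatorname{tr}B^{p_1}\cdots\operatorname{tr}B^{p_r}\rangle_c=\langle t_{p_1}\cdots t_{p_r}\rangle_c+\mathcal R .$$

Here $\mathcal R$ is a polynomial, without constant term, in the mixed moments of the $t_p$ of degree less than $\sum p_i$. Its coefficients do not depend on $X$ and are bounded in $n$. Consequently, $G+X$ and $G+X'$ are $d$-isospectral if and only if $X$ and $X'$ are.

*Proof.* Fix $X$. By Wick's formula, the cumulant of $q$ traces with respect to $G$ is a sum over connected closed surfaces glued from $q$ polygons. A surface of Euler characteristic $\chi\le2$ contributes $n^{\chi-q}\prod(t_p/n)$, with one factor for each vertex carrying a power $p\ge1$ of $X$.

Since $\chi-q\le1$, this cumulant is its GOE value plus a polynomial in the $t_p$ with bounded coefficients and no constant term. Now apply the law of total cumulance [14]. The terms with no Wick pair give $\langle\prod t_{p_i}\rangle_c$, and the others have lower degree in $X$. The last assertion follows by induction on the degree. ∎

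### A.2 Counting vertices

A connected correlator of $X$ is a sum, over closed walks $\gamma_1,\dots,\gamma_r$, of the joint cumulant of the corresponding monomials. Let $H$ be the union of the walks, with $V$ vertices and $E$ edges. A term vanishes unless both of the following hold:

- each edge $e$ is run an even number $2\ell_e$ of times in total;
- the walks are edge-connected, that is, they cannot be split into two families with no common edge.

We consider only such terms. Put $k=\sum\ell_e$ and $\nu=k-r+2$. Since $H$ is connected,

$$V\le E+1\le k+2-\ell_e\quad\text{for every edge } e.\tag{A.1}$$

This also holds if diagonal entries, which give loops, are present.

Let $\bar\gamma_i\in\mathbb F_2^E$ record the edges which $\gamma_i$ runs an odd number of times. These vectors sum to zero and lie in the cycle space of $H$, which has dimension $E-V+1$.

Call a minimal nonempty family of walks with $\sum\bar\gamma_i=0$ a *circuit*. By minimality, a circuit of $r'$ walks has connected union and rank $r'-1$. If its union has $V'$ vertices and $E'$ edges, and its total length is $2k'$, then

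$$r'\le E'-V'+2,\qquad E'\le k'.\tag{A.2}$$

**Lemma 2.** One has $V\le\nu$. If $V=\nu$, then $\ell_e\le r$ for every $e$. If moreover $r\ge2$ and $\ell_e=r$, then $H$ is a tree, every walk runs $e$ twice, and every other edge is run twice by a single walk. The cumulant is then $c_r(e)\prod_{f\ne e}u_1(f)$.

*Proof.* Partition the walks into circuits, ordered so that each shares an edge with an earlier one. By (A.2),
$$V-2\le\sum(V'-2)\le\sum(k'-r')=k-r.$$

If $V=\nu$, (A.1) gives $\ell_e\le r$. Equality forces $H$ to be a tree with $\ell_f=1$ for $f\ne e$. A closed walk on a tree runs each edge an even number of times. Thus only $e$ can be shared, and edge-connectedness forces every walk to use it. ∎

In Appendices B and C the nonzero entries form a bipartite graph, so odd traces vanish. For a partition $\lambda=(k_1,\dots,k_r)$ of $k$ we write

$$\Gamma_\lambda(X)=\langle\operatorname{tr}X^{2k_1}\cdots\operatorname{tr}X^{2k_r}\rangle_c .$$

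## Appendix B: A large block with small correlators

For a real $m\times m$ matrix $K$, let $X_K$ be the formal matrix on the complete bipartite graph with sides of size $m$ and moments $u_i(e)=K_e^{\,i}$. Equivalently, $X_e=\epsilon_e\sqrt{K_e}$ with independent uniform signs $\epsilon_e$. The square root may be imaginary.

**Lemma 3.** For all large $m$ there is $K$ with $\max_e\big||K_e|-1\big|=o(1)$ such that

$$\Gamma_{(1)}(X_K)=0,\qquad \Gamma_{(2)}(X_K)=-(2+o(1))m^2,\qquad |\Gamma_\lambda(X_K)|\le C_\lambda\, m^{2\nu/3}\ \text{ for all }\lambda .$$

The constants $C_\lambda$ do not depend on $m$.

### B.1 Walks which contribute

A family of walks contributes $\prod_eK_e^{\ell_e}$ times the joint cumulant of the signs $\prod_{e\in\bar\gamma_i}\epsilon_e$. Suppose that the walks split into two nonempty families whose vectors $\bar\gamma_i$ span subspaces with trivial intersection. Then the two families of signs are independent, and the cumulant is zero. Call the family *unsplit* if there is no such splitting. Put $x=k-E=\sum_e(\ell_e-1)$.

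**Lemma 4.** If $H$ is bipartite, $r\ge2$ and the family is unsplit, then $H$ contains a cycle and $V+x/2\le\nu$.

*Proof.* No $\bar\gamma_i$ is zero, so there is a cycle. For a subfamily of $r'$ walks with total length $L'$, whose union has $V'$ vertices and $E'$ edges, put

$$\Phi=L'/4-r'+E'/2-V'+2 .$$

For the whole family, $\Phi=\nu-V-x/2$. For a circuit, $\Phi\ge0$ by (A.2). We start from a circuit and add walks without decreasing $\Phi$.

Let the current proper subfamily have connected union $H_0$. Since the family is unsplit, some set $\mathcal P$ of remaining walks has a sum $\sum_{\mathcal P}\bar\gamma_i$ which is nonzero and supported on $H_0$. Take $\mathcal P$ minimal with this property.

No nonempty proper subset of $\mathcal P$ has its sum supported on $H_0$. Indeed, if such a sum were zero, its complement in $\mathcal P$ would contradict minimality, and otherwise the subset itself would. It follows that the union of $H_0$ and $\mathcal P$ is connected, since the walks in any other component would have zero sum. It also follows that $\mathcal P$ has rank $|\mathcal P|-1$ modulo the cycle space of $H_0$. If $\mathcal P$ brings $E_1$ new edges and $V_1$ new vertices, then
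$$|\mathcal P|-1\le E_1-V_1 .$$

Every new edge is run at least twice by $\mathcal P$. The nonzero sum contains a cycle of $H_0$, which has at least four edges. The total length of $\mathcal P$ is therefore at least $2E_1+4$. So $\Phi$ increases by at least
$$(E_1/2+1)-(E_1-V_1+1)+E_1/2-V_1=0 .\qquad∎$$

### B.2 Choice of $K$

Let $K^0$ have independent uniform signs as entries, let $P=I-m^{-1}\mathbf 1\mathbf 1^T$, and put $K=PK^0P$. Write $\mathbb E$ for the average over $K^0$. The row and column sums of $K$ vanish, and $|K_e|\le4$. By Hoeffding's inequality, $\max_e|K_e-K^0_e|\le m^{-1/3}$ with probability tending to one. The zero sums give $\Gamma_{(1)}=0$ and $\Gamma_{(2)}=-2\sum_eK_e^2$.

We first show that for a product of a fixed number of entries, in which $s$ positions occur exactly once,

$$\mathbb E\prod_iK_{e_i}=O(m^{-s/2}).\tag{B.1}$$

Expand the product in cumulants. First cumulants vanish. A cumulant of $p\ge2$ entries $e_i=a_ib_i$ is a constant times
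$$\Big(\sum_a\prod_iP_{a_ia}\Big)\Big(\sum_b\prod_iP_{b_ib}\Big).$$
The first factor is $O(m^{-h})$, where $h$ counts the $e_i$ outside the most frequent row. The second is bounded in the same way using the most frequent column.

The cumulant thus gains a factor $1/m$ for each $e_i$ different from the intersection $f$ of that row and column. Suppose that $s'$ of the singly occurring positions belong to this cumulant. The number of factors gained is at least $s'$ if $f$ is not one of them, and is $p-1\ge s'/2$ if it is. This proves (B.1).

Group the walks into finitely many classes by relabelling vertices within each side. A class contributes a constant times

$$I=\sum_\phi\prod_{e\in H}K_{\phi(e)}^{\ell_e},$$

where $\phi$ runs over the injective maps which respect the sides. Clearly $|I|\le Cm^V$.

If $H$ contains a cycle, we can assign distinct incident edges to all its vertices, using a spanning subgraph with one cycle. If $H$ is a tree, we can do so for all vertices but one. Discard the vertices whose edge has $\ell_e\ge2$. There remain $Q\ge V-x$ vertices in the first case and $Q\ge V-x-1$ in the second.

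In $\mathbb EI^2$ there are $O(m^{2V-o})$ pairs $(\phi,\phi')$ whose images share $o$ vertices. For such a pair, at least $2(Q-o)$ positions occur exactly once, namely the edges assigned to the remaining vertices outside the overlap. By (B.1), $\mathbb EI^2=O(m^{2V-Q})$.

For $r\ge2$, Lemma 4 now bounds $(\mathbb EI^2)^{1/2}$ by a constant times $m$ to the power
$$\min\Big(V,\frac{V+x}2\Big)\le\frac13V+\frac23\cdot\frac{V+x}2=\frac23\Big(V+\frac x2\Big)\le\frac23\nu .$$
For $r=1$ the exponent is at most $(k+2)/2$ in both cases. This is at most $2(k+1)/3=2\nu/3$ when $k\ge2$.

Apply Chebyshev's inequality to each $\lambda$, choosing the $C_\lambda$ so that the failure probabilities sum to less than $1/2$. Some realization of $K$ then has all the required properties. This proves Lemma 3. ∎

## Appendix C: A small block with prescribed correlators

### C.1 Block matrices

Take finitely many *types* $\alpha$, divided into a left and a right side, with masses $\pi_\alpha>0$. For a large real number $N$, give type $\alpha$ a set of $\lfloor\pi_\alpha N\rfloor$ vertices. Entries between opposite types have formal moments $u_i(\alpha\beta)$ for $i\le d$, and zero higher moments. All other entries vanish. By Lemma 2,

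$$N^{-\nu}\Gamma_\lambda=F_\lambda(u)+O(1/N),$$

where both sides are polynomials in $u$ and the error is coefficientwise.

Write $w=u_1$. Then $F_{(k)}$ is the sum over rooted plane trees with $k$ edges and typed vertices, with weights $\pi_\alpha$ on vertices and $w_{\alpha\beta}$ on edges. Thus

$$F_{(k)}=\sum_\alpha\pi_\alpha[z^k]T_\alpha(z),\qquad T_\alpha=\Big(1-z\sum_\beta w_{\alpha\beta}\pi_\beta T_\beta\Big)^{-1}.\tag{C.1}$$

In particular $F_{(2)}=2\sum_\alpha\pi_\alpha\big(\sum_\beta w_{\alpha\beta}\pi_\beta\big)^2\ge0$.

For $r\ge2$, Lemma 2 shows that $F_\lambda$ depends only on $u_1,\dots,u_r$ and is affine in $u_r$, with

$$\frac{\partial F_\lambda}{\partial u_r(\alpha\beta)}=\pi_\alpha\pi_\beta\prod_{i=1}^r2k_i\,[z^{k_i-1}]T_\alpha T_\beta .\tag{C.2}$$

To see this, rotate each walk so that it starts along the shared edge in a fixed direction. It then consists of that step, a tree walk at one endpoint, the return step, and a tree walk at the other endpoint. There are $2k_i$ rotations. Formula (C.2) is the version with unequal variances of the case $j=r$ of the correlator formula in [1].

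The next lemma says that $F_{(2)}$ is the only single-trace coefficient subject to a sign constraint.

**Lemma 5.** As the types, masses and weights vary, the vector $(F_{(k)})_{k\le d,\,k\ne2}$ takes every value in $\mathbb R^{d-1}$.

*Proof.* Disjoint unions add these vectors. Multiplying the masses by $c>0$ and dividing the weights by $c$ multiplies the vector by $c$. The set of values is therefore a convex cone.

If it is not the whole space, some nonzero combination $\sum a_kF_{(k)}$ is always nonnegative. Scaling the weights to zero shows that its lowest nonzero term is always nonnegative. It thus suffices to prove that each $F_{(k)}$ with $k\ne2$ takes both signs. This is clear for $k=1$.

Let $k\ge3$ and $a<0$. On each side take two types, with
$$(s_\alpha,\pi_\alpha)=(1,1)\quad\text{and}\quad(s_\alpha,\pi_\alpha)=(-\theta,(1-a)/\theta),$$
and put $w_{\alpha\beta}=s_\alpha s_\beta$. A tree vertex of degree $i$ has total weight $\sum\pi_\alpha s_\alpha^i$. This equals $a$ for $i=1$, and tends to $1$ as $\theta\downarrow0$ for $i\ge2$. Hence $F_{(k)}\to2L_k(a)$, where $L_k$ counts rooted plane trees by their vertices of degree one.

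There are $(k-1)!/\prod(d_i-1)!$ labelled trees with degrees $d_1,\dots,d_{k+1}$. Each has $\prod(d_i-1)!$ plane embeddings and $2k$ rootings. Dividing by the $(k+1)!$ labellings and counting degree sequences gives

$$L_k(a)=\frac2{k+1}\sum_l\binom{k+1}l\binom{k-2}{l-2}a^l .$$

By the Leibniz rule,

$$\frac1{k!}\frac{d^k}{dy^k}\big[y^{k+1}(y-1)^{k-2}\big]=\frac{k+1}2\,\frac{y^{k+1}}{(y-1)^2}\,L_k\Big(\frac{y-1}y\Big).$$

The left side has degree $k-1$ and vanishes at $0$. By Rolle's theorem it has $k-2$ distinct zeros in $(0,1)$, which must be simple. So $L_k$ changes sign on $a<0$. ∎

**Lemma 6.** There are types, masses and moments $u^*$ such that $F_{(2)}(u^*)>0$ and $F_\lambda(u^*)=0$ for every other $\lambda$ with $k\le d$. They can be chosen so that the map $u\mapsto(F_\lambda)_{k\le d}$ has surjective derivative at $u^*$.

*Proof.* Start with $d$ disjoint pairs of types $\alpha_i,\beta_i$ of mass one, with weights $w_i=i$. If $T(z)=\sum C_kz^k$ is the Catalan series, then $T_{\beta_i}=T(iz)$ and $F_{(k)}=2C_k\sum_iw_i^k$. The Jacobian of $(F_{(1)},\dots,F_{(d)})$ in the $w_i$ is invertible, by the Vandermonde determinant.

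Add a right type $\beta_0$ of mass one, with all weights $w$ equal to zero, so that $T_{\beta_0}=1$. Add also left types $\alpha$ of small mass $\pi$, joined to $\beta_1,\dots,\beta_d$. As $\pi\to0$,
$$T_\alpha\to\Big(1-z\sum_iw_{\alpha\beta_i}T(iz)\Big)^{-1}=1+y_1z+y_2z^2+\cdots .$$
By the Vandermonde determinant again, $y_1,\dots,y_{d-1}$ can be prescribed freely. Use one new type for each point of the grid $\{0,\dots,d\}^{d-1}$.

In this limit, the product in (C.2) for the pair $\alpha\beta_0$ is a nonzero multiple of $\prod_iy_{k_i-1}$, where $y_0=1$. For fixed $r$, distinct partitions give distinct monomials, and these are linearly independent on the grid. Fix $\pi>0$ small enough that this independence and the invertibility of the first Jacobian both persist.

By Lemma 5, add a disjoint collection of types which cancels $F_{(k)}$ for all $k\le d$, $k\ne2$. This leaves $F_{(2)}>0$. Then, for $r=2,\dots,d$ in turn, solve linear equations for the $u_r(\alpha\beta_0)$ to make $F_\lambda=0$ for all $\lambda$ with $r$ parts. This does not affect partitions with fewer parts. The full Jacobian is block triangular with surjective diagonal blocks. ∎

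### C.2 Proof of Theorem 1

Take $X_K$ from Lemma 3, with $m=\lfloor(n-n^{3/4})/2\rfloor$. Let $X'$ be the block matrix of Lemma 6 with moments $\tau^iu_i$, where $\tau\ge1$ is a constant and $u$ is near $u^*$. Define $N$ by

$$\tau^2N^3F_{(2)}(u^*)=-\Gamma_{(2)}(X_K).$$

Then $N\asymp(n/\tau)^{2/3}$, so for large $n$ the two blocks fit on disjoint sets of vertices. Let $X$ be their direct sum, padded with zeros.

The equations $\Gamma_\lambda(X)=0$ for $k\le d$ read

$$F_\lambda(u)+O(1/N)=-\tau^{-k}N^{-\nu}\Gamma_\lambda(X_K).\tag{C.3}$$

The right side is $0$ for $\lambda=(1)$ and $F_{(2)}(u^*)$ for $\lambda=(2)$. For every other $\lambda$, Lemma 3 bounds it by
$$C\tau^{-k+2\nu/3}=C\tau^{-(k+2r-4)/3}\le C\tau^{-1/3},$$
with $C$ independent of $\tau$.

The left side converges to $F$ in $C^1$ near $u^*$. By Lemma 6 and the inverse function theorem, for all large $N$ it maps a fixed ball around $u^*$ onto a set containing a fixed ball around $F(u^*)$. Choose $\tau$ large, and then $n$ large. Then (C.3) has an exact solution. The resulting $X$ has moments bounded uniformly in $n$, and all its correlators of degree at most $2d$ vanish.

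It remains to replace $G+\sqrt\sigma X$ by a true random matrix. Let $\varphi$ be the standard Gaussian density. Choose bounded even functions $\psi_1,\dots,\psi_d$ with $\int y^{2l}\psi_i\varphi\,dy=\mathbf 1_{i=l}$ for $0\le l\le d$. Give $A_e$ the density
$$\varphi\Big(1+\sum_{i=1}^db_i(e)\psi_i\Big),\qquad b_i(e)=\langle(G_e+\sqrt\sigma X_e)^{2i}\rangle-(2i-1)!!=O(\sigma).$$
For small $\sigma_0$ this is a probability density satisfying (a). Its moments agree with the formal ones up to order $2d$, so Lemma 1 gives (c). On the $m^2$ entries of the large block, the variance is $1+\sigma K_e$ and the fourth cumulant is $-2\sigma^2K_e^2$. This gives (b).

For (d), the correlators of $A$ and of $G+\sqrt\sigma X$ differ only through walks with some $\ell_e\ge d+1$. By (A.1), after normalization these contribute $O(n^{1-d})$.

Lemmas 2 and 3 give $\Gamma_\lambda(X)=O(n^{2\nu/3})$ for every $\lambda$. A cumulant of the $t_p$ of degree $2k$ is therefore zero if $k\le d$, and otherwise is
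$$O(n^{2\nu/3-k})=O(n^{(4-2r-k)/3})=O(n^{-(d-1)/3}).$$
Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 2

### D.1 An inequality from degree twelve

We regard edge weights $w$ also as a symmetric matrix with zero diagonal. Put
$$S(w)=\sum_ew_e,\qquad \|w\|^2=\sum_ew_e^2,\qquad \rho_a(w)=\sum_bw_{ab}.$$
Let $M_2(w)$ and $M_3(w)$ be the sums of products of weights over sets of two and three disjoint edges, and let $\Omega(w)$ be the corresponding sum over 4-cycles. Then

$$2M_2(w)=S(w)^2-\|\rho(w)\|^2+\|w\|^2 .\tag{D.1}$$

Compare a formal matrix $X$ with a reference formal matrix whose cumulants $\bar c_i$ do not depend on the edge. Write
$$\delta=c_1-\bar c_1,\qquad \delta'=c_2-\bar c_2,\qquad \delta''=c_3-\bar c_3,\qquad q=\|\delta\|^2 .$$
The reference entries have fourth cumulant $\kappa=\bar c_2-2\bar c_1^2$. With $Y_e=X_e^2$ and $n_2=\binom{n-2}2$, consider the trace polynomials

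$$\Sigma=\tfrac12\operatorname{tr}X^2=S(Y),\qquad \mathcal E=\tfrac18(\operatorname{tr}X^2)^2-\tfrac14\operatorname{tr}X^4=M_2(Y)-2\Omega(X),\qquad R=\mathcal E-\bar c_1n_2\Sigma .$$

**Lemma 7.** Suppose that $|c_i(e)|,|\bar c_i|\le K_0$ for $i\le3$, and that $|\delta_e|,|\delta'_e|\le\eta$. Suppose also that the joint cumulants of $(\Sigma,R)$ of order at most three differ from their reference values by at most $n^{-100}$. Then

$$\kappa^2q\le C\eta q+Cn^{7/4},$$

where $C$ depends only on $K_0$.

*Proof.* The errors $n^{-100}$ are never multiplied by more than $O(n^{20})$, and we suppress them.

**First and mixed cumulants.** The cumulants of $\Sigma$ give $S(\delta)=S(\delta')=S(\delta'')=0$. The mean of $R$ gives $M_2(\delta)=0$. With $\rho=\rho(\delta)$, (D.1) yields $\|\rho\|^2=q=O(n^2)$. These are the identities (2.2). It follows that the sum of $\delta_e\delta_f$ over pairs of adjacent edges is $-q/2$.

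Put $h_{ab}=\rho_a+\rho_b-\delta_{ab}$. Direct summation gives
$$S(h)=0,\qquad \rho(h)=(n-3)\rho,\qquad \|h\|^2=(n-3)q,\qquad |h_e|\le2\eta n .$$
With $Z_e=Y_e-\langle Y_e\rangle$,

$$R-\langle R\rangle=L+Q-2\Omega(X),\qquad L=-\sum_eh_eZ_e,\qquad Q=M_2(Z).$$

For the reference matrix, $L=0$. The cumulants $\langle R\Sigma\rangle_c$ and $\langle R\Sigma\Sigma\rangle_c$ give

$$\sum_eh_ec_2(e)=0,\qquad \sum_eh_ec_3(e)=2M_2(\delta').\tag{D.2}$$

Hence $M_2(\delta')=O(n^{5/2})$. By (D.1), also $\|\rho(\delta')\|^2=O(n^{5/2})$.

**The variance of $R$.** It equals $\sum h_e^2c_2(e)+M_2(c_2)+4\Omega(c_1)$. Therefore

$$4\Delta\Omega(c_1)=-\bar c_2\,nq+O(\eta nq+n^{5/2}).\tag{D.3}$$

Expand $\Omega(\bar c_1+\delta)$ in powers of $\delta$. The linear term vanishes and the quadratic term is $O(nq)$. The cubic term is also $O(nq)$, since $\rho^T\delta\rho$ and $\operatorname{tr}\delta^3$ are, as are the corrections for repeated vertices. Finally $8\Omega(\delta)=\operatorname{tr}\delta^4+O(nq)$. Thus

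$$\operatorname{tr}\delta^4=O(nq+n^{5/2})=O(n^3),\qquad \|\delta\|_{\rm op}=O(n^{3/4}).\tag{D.4}$$

**The third cumulant of $R$.** By symmetry of the entries it equals
$$\langle(L+Q)^3\rangle+12\langle(L+Q)\Omega(Y)\rangle-8\langle\Omega(X)^3\rangle .$$
Write $\approx$ for equality up to $O(\eta n^2q+n^{15/4})$. We treat the terms in turn.

(i) $\langle L^3\rangle=-\sum h_e^3c_3(e)\approx0$.

(ii) $3\langle L^2Q\rangle=6M_2(hc_2)$, where the product $hc_2$ is entrywise. Here $S(hc_2)=0$ and $\|hc_2\|^2=O(n^3)$. The vector $\rho(hc_2)$ differs from $\bar c_2(n-3)\rho$ by $O(\eta n\sqrt q)$ in norm. By (D.1),
$$3\langle L^2Q\rangle\approx-3\bar c_2^2\,n^2q .$$

(iii) Define $h'$ from $\delta'$ as $h$ was defined from $\delta$, so that $\|h'\|=O(n^{7/4})$. By (D.2),
$$3\langle LQ^2\rangle=-3\sum_eh_ec_3(e)(\bar c_2n_2-h'_e)\approx-6\bar c_2n_2M_2(\delta').$$
Also $\langle Q^3\rangle=M_2(c_3)+6M_3(c_2)$, so
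$$\Delta\langle Q^3\rangle=M_2(\delta'')+6\bar c_2\tbinom{n-4}2M_2(\delta')+6M_3(\delta').$$
By (D.1), $M_2(\delta'')=O(n^3)$. Expand $M_3(\delta')$ by inclusion–exclusion into unrestricted sums over multigraphs with three edges. Those with an isolated edge vanish. The star and the path are $O(n\|\rho(\delta')\|^2)$, and the rest are $O(n^3)$. The multiples of $M_2(\delta')$ cancel up to $O(n^{7/2})$. Hence $3\langle LQ^2\rangle+\Delta\langle Q^3\rangle\approx0$.

(iv) $\langle L\Omega(Y)\rangle=-\sum_eh_ec_2(e)\,\partial_e\Omega(c_1)$. Let $J=\mathbf 1\mathbf 1^T$ and $U=\bar c_1J+\delta$. Then $\partial_{ab}\Omega(c_1)=(U^3)_{ab}+O(n)$. By (D.4), the matrices $\delta^3$, $(\delta\rho)\mathbf 1^T$ and $\rho\rho^T$ have Frobenius norm $O(n^{9/4})$. Expanding $U^3$ gives
$$\partial_e\Omega(c_1)=\bar c_1^3n^2+\bar c_1^2nh_e+\xi_e,\qquad \|\xi\|=O(n^{9/4}).$$
Using (D.2) and $\|h\|=O(n^{3/2})$,
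$$12\langle L\Omega(Y)\rangle\approx-12\bar c_1^2\bar c_2\,n^2q .$$

(v) With $U'=\bar c_2J+\delta'$, one has $\langle Q\Omega(Y)\rangle=\frac14\operatorname{tr}(U'UU'U)+O(n^3)$. Terms containing $\delta$ are $O(n^3\|\delta\|_{\rm op})$. The remaining term, $\frac14\bar c_1^2(\mathbf 1^TU'\mathbf 1)^2$, has its reference value. So $\Delta\langle Q\Omega(Y)\rangle\approx0$.

(vi) Three 4-cycles which cover each edge evenly form a $K_4$ or a $K_{2,3}$. Thus $\langle\Omega(X)^3\rangle$ is six times the sum of $\prod c_1(e)$ over the copies of these two graphs.

The difference of the $K_4$ sums is $O(n^3\|\delta\|_{\rm op})\approx0$. To see this, telescope the product and fix the two vertices outside the edge carrying $\delta$.

Let $\Theta$ be the $K_{2,3}$ sum. For each pair $a<a'$ write $c_1(ab)c_1(a'b)=\bar c_1^2+x_b$ for $b\ne a,a'$. Let $E_i$ be the $i$-th elementary symmetric function of the $x_b$, summed over all pairs. Then $E_1=-q/2$, and
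$$2\Delta\Omega(c_1)=(n-3)\bar c_1^2E_1+E_2,\qquad \Delta\Theta=\tbinom{n-3}2\bar c_1^4E_1+(n-4)\bar c_1^2E_2+E_3 .$$
The sum $g_{aa'}=\sum_bx_b$ equals $\bar c_1(\rho_a+\rho_{a'})+(\delta^2)_{aa'}+O(1)$. Thus $|g_{aa'}|\le C\eta n$, and $\sum g_{aa'}^2=O(nq+n^{5/2})$ by (D.4). Newton's identity gives
$$|E_3|\le C\sum_{a<a'}\big(|g_{aa'}|^3+n|g_{aa'}|+n\big)\approx0 .$$
With (D.3), we obtain $\Delta\Theta\approx(\frac14\bar c_1^4-\frac12\bar c_1^2\bar c_2)n^2q$. Therefore
$$-8\Delta\langle\Omega(X)^3\rangle\approx(24\bar c_1^2\bar c_2-12\bar c_1^4)\,n^2q .$$

Adding (i)–(vi) gives

$$0=\Delta\langle R^3\rangle_c\approx-3(\bar c_2-2\bar c_1^2)^2\,n^2q=-3\kappa^2n^2q .\qquad∎$$

### D.2 Higher moments

If the diagonal is zero, take $X=A$ and the reference $W_\mu$. Otherwise subtract the GOE from both. By Lemma 1, in either case we have two $d$-isospectral formal matrices. The reference has fourth cumulant $v_4-3$.

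Tilt both functionals by $e^{s\Sigma}$, as formal series in $s$. The entries remain independent and symmetric. The cumulant $c_i(e)$ becomes $\sum_lc_{i+l}(e)s^l/l!$. The $l$-th derivative of a tilted correlator at $s=0$ is the original correlator with $l$ further copies of $\Sigma$.

Truncate these series at $i+l\le d$. For real $s$ this defines formal matrices with cumulants $c_i(e,s)$ and $\bar c_i(s)$. The differences of the cumulants in Lemma 7 are now polynomials in $s$ of bounded degree, with coefficients $O(n^{12})$. They are divisible by $s^{d-5}$, because these cumulants have degree at most twelve.

Fix a small $\theta>0$ and put $s_0=n^{-\theta}$. If $d$ is large in terms of $\theta$, Lemma 7 applies for $|s|\le s_0$ and large $n$. It gives

$$\kappa(s)^2q(s)\le C\eta(s)q(s)+Cn^{7/4}.$$

In case (a), $\kappa(s)=v_4-3+o(1)$ and $\eta(s)\le C\eta_\mu+o(1)$. Taking $\eta_\mu\le1$, the constants here depend only on $\mu$. For small $\eta_\mu$ we obtain $q(s)=O(n^{7/4})$. Put $p=0$ in this case.

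In case (b), the untruncated series $\kappa(s)=\bar c_1'(s)-2\bar c_1(s)^2$ is not zero. Otherwise this differential equation would force the reference moments, and hence $\mu$, to be Gaussian. Let $p$ be its order of vanishing, and take $d>p+2$. For $s\in[s_0/2,s_0]$ we have $\kappa(s)^2\ge cn^{-2p\theta}$, while $\eta(s)=O(n^{-\alpha})$. If $2p\theta<\alpha$, it follows that $q(s)=O(n^{7/4+2p\theta})$.

In both cases $c_1(e,s)-\bar c_1(s)$ is a polynomial in $s$ of degree less than $d$. Interpolate it at $d$ equally spaced points of $[s_0/2,s_0]$, and sum the squares of its coefficients over $e$. For $i\le j\le d$ this gives

$$\sum_e(c_i(e)-\bar c_i)^2\le Cs_0^{-2(i-1)}n^{7/4+2p\theta}.$$

The moment $v_{2j}(e)$ is a fixed polynomial in the bounded numbers $c_1(e),\dots,c_j(e)$. Choosing $2(j+p)\theta\le\varepsilon$ proves (3.1). ∎

## Appendix E: Proof of Theorem 3

Write $A=G+X$ in the sense of moments. Then $u_i(e)=0$ for $1\le i<j$, and $u_j(e)=\omega_e$.

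**(a)** A monomial of $\mathcal E^j$ has degree $4j$, and each variable has exponent at most $2j$. Its average can be nonzero only if it is $X_e^{2j}X_f^{2j}$, which requires all $j$ factors to be $Y_eY_f$ with $e,f$ disjoint. Hence $\langle\mathcal E^j\rangle=M_2(\omega)$. The row sums all equal $2S(\omega)/n$, so (D.1) gives

$$2\langle\mathcal E^j\rangle=(1-4/n)S(\omega)^2+\|\omega\|^2\ge\|\omega\|^2 .$$

Let $D$ be the largest absolute difference of connected correlators of degree at most $4j$. If $D\ge1$, the claim is immediate. Otherwise Lemma 1 and induction on the degree show that all mixed moments of the $t_p$ of degree at most $4j$ are $O(D)$. Since $n^{-2j}\mathcal E^j=(t_2^2/8-t_4/4)^j$, we get $n^{-2j}\|\omega\|^2=O(D)$.

**(b)** Place the vertices on a cycle of length $n$, and let $s_{ab}=(-1)^{\operatorname{dist}(a,b)}$ for $a\neq b$. Every row sum vanishes when $n\equiv1\pmod4$. Give $A_e$ the density $\varphi(1+s_e\psi)$. Here $\psi$ is even, $|\psi|\le\frac12$, and $\psi$ is orthogonal in $L^2(\varphi)$ to $1,y^2,\dots,y^{2j-2}$ but not to $y^{2j}$. Then $u_i(e)=s_eb_i$ for $i\geq1$, with constants $b_i$ which vanish for $i<j$, and $b_j\ne0$.

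A mixed moment of the $t_p$ of degree $2k$ is a finite combination of terms
$$n^{-k}\sum_{\phi\ \rm injective}\ \prod_{e\in H}s_{\phi(e)},$$
where $H$ has $E\le k/j$ edges and no isolated vertices. By inclusion–exclusion, the sum is a combination of unrestricted sums over quotients of $H$. A quotient with a loop or a vertex of degree one contributes zero. Any other quotient has at most $E$ vertices.

The term therefore vanishes for $E=1$, and is $O(n^{E-jE})=O(n^{2-2j})$ for $E\ge2$. Lemma 1 transfers this bound to the correlators of $A$. ∎
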